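\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\DA}{\mathrm{DA}}
\newcommand{\FDA}{\mathrm{FDA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ux}{\overline{x}}
\newcommand{\lx}{\underline{x}}

\title{Overbooking regional caps:\\ An approximate ex ante equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under regional caps, the flexible deferred acceptance (FDA) algorithm coincides with the deferred acceptance (DA) algorithm at suitable hospital capacities \citep{aoi}, but those capacities depend on the submitted preferences. We show that capacities can be fixed in advance at a small cost, provided that they may add up to more than the caps. Let $n$ doctors be drawn independently from arbitrary known distributions, and let there be $k$ disjoint regions, with $n\ge k\log(2k/\eta)$ and $0<\eta\le1/2$. There are fixed capacities under which, with probability at least $1-\eta$, the DA algorithm respects every cap and gives \emph{every} doctor at least what the FDA algorithm gives her after the caps are lowered by at most $6\sqrt{nk\log(2k/\eta)}$ seats in total. The bound is optimal in the worst case up to a constant factor, and it does not depend on the number or sizes of the hospitals. If $k\log n=o(n)$, only the doctors' lists are random, and lists end after each entry with probability bounded away from zero, the two algorithms give the same assignment to all but $o(n)$ doctors in expectation. One past cohort from the same distributions can replace knowledge of them, if a small total excess over the caps is tolerated.
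\end{abstract}

{\small\textbf{\textit{JEL---}} C78, D47, D61.}

\section{Introduction}

A centralized matching market normally announces its positions first and collects preferences afterwards. The deferred acceptance (DA) algorithm of \citet{gs} is built for this order of events. Distributional constraints disturb it, because the best use of a quota shared by several institutions depends on who applies where.

The leading case is the Japanese residency match, in which each region has a cap on the number of doctors it may receive. \citet{kk15} showed that dividing each cap among hospitals and then running the DA algorithm wastes seats. Their remedy, the flexible deferred acceptance (FDA) algorithm, moves seats between hospitals as applications arrive. \citet{aoi} proved that its outcome is itself a DA outcome: it suffices to give each hospital the number of seats it fills under the FDA algorithm. That equivalence holds ex post. A government cannot announce these capacities, since it learns them only after preferences have been submitted.

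To see what can be done beforehand, take a region with a cap of 250 and 1,000 hospitals with one seat each. Each hospital independently attracts one applicant with probability one half. Every division of the cap opens at most 250 hospitals and fills at most 125 seats on average, whereas the FDA algorithm almost always fills 250. Suppose instead that the government \emph{overbooks} and opens 450 hospitals. It then fills 225 seats on average and breaks the cap with probability below one percent. Most of the waste came from insisting that the capacities add up to the cap.

In this example the doctors do not interact. In general, a rejected doctor applies elsewhere, fluctuations travel across regions, and one additional applicant can change the assignments of a large share of the market (\citealp{akl}; see also Example \ref{ex:critical}). This leaves a basic question: \emph{how much is it worth to choose capacities after seeing the preferences rather than before?}

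We answer it for markets with $n$ independently drawn doctors and $k$ disjoint regions. For a fixed confidence level, and $n$ at least a constant times $k\log(2k)$, the worst-case answer is of order $\sqrt{nk\log(2k)}$ seats. Theorem \ref{T:main} gives overbooked capacities, fixed in advance, and two cap vectors that differ by this many seats in total. With high probability, the DA algorithm respects the higher caps and places every doctor between her FDA assignments under the two. Either vector can be the actual one. Nothing is assumed about the distributions of preferences, the rankings of the hospitals, or their number and sizes. Theorem \ref{T:equiv} deduces that, when $k\log n=o(n)$, the two algorithms give almost all doctors exactly the same assignment. This holds at the actual caps under an outside-option condition, and at slightly lower caps whenever lists have bounded average length. Theorem \ref{T:data} computes capacities from a single past cohort, at the price of a small total excess over the caps. Theorem \ref{T:sharp} shows that the rate in Theorem \ref{T:main} is optimal, and that without overbooking the number of hospitals takes the place of the number of regions.

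The main step is a concentration inequality for the DA algorithm (Lemma \ref{L:conc}). A guarantee for all doctors requires safety margins that are fixed in advance and hold in all regions at once. The bounded differences inequality gives margins totalling about $k\sqrt{n\log(2k)}$, which exceeds the size of the market once $k\ge\sqrt n$. We obtain the optimal total by comparing the market with a slightly larger and a slightly smaller one. Each added doctor raises total placements by at most one, so the regions share a single budget for their margins. The comparison rests on an inequality that we prove by the induction method of \citet{tal}.

Much of the work on capacity design lets capacities respond to reported preferences (\citealp{kk15,kk18}; \citealp{ft}; \citealp{kumano}; \citealp{afacan}). Our description of the FDA algorithm by one number per region (Lemma \ref{L:level}) refines the theorem of \citet{aoi}, and it is close in spirit to the sequences of quota reductions in \citet{ft}. \citet{bazotte} take a computational approach to choosing capacities under preference uncertainty. Measuring the value of a sophisticated mechanism by the resources that a simple one needs to match it goes back to \citet{bk}, and \citet{nv} use small changes in capacities to restore stability with couples. Theorem \ref{T:data} is related to design from a single sample \citep{dry} and to the finding of \citet{hsu} that prices computed on one sample of buyers nearly clear another. Our conclusion is a Pareto comparison that covers all doctors simultaneously.

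Our results also differ from limit theorems for stable matchings. \citet{al} fix the number of colleges, \citet{ss} assume strongly correlated college preferences, and \citet{arnosti} develops a continuum model with finite capacities. In our setting the outcome at a given hospital may remain random however large the market is. We compare the two algorithms on the same realized market.

Section 2 sets up the model, describes the two algorithms, and states and proves the results. Section 3 treats overlapping regions and discusses limitations.

\section{Regional constraints under uncertainty}

\subsection{Model}

There is a set $H$ of $m$ hospitals, partitioned into nonempty sets $H_r$ indexed by a set $R$ of $k$ \textbf{regions}. Hospital $h$ has a \textbf{physical capacity} $q_h$, a positive integer. Let $N_r=\sum_{h\in H_r}q_h$ and $N=\sum_rN_r$. The \textbf{regional caps} form a vector $Q\in\mathbb Z_+^R$. Vectors are compared coordinatewise, $\|\cdot\|$ is the sum of absolute values, and logarithms are natural.

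There is a finite set $\cD$ of potential doctors. Each has a strict preference over $H$ and the option $\phi$ of being unmatched. Her \textbf{list} consists of the hospitals she prefers to $\phi$, in order of preference. Each hospital has responsive preferences based on a strict ranking of $\cD\cup\{\phi\}$, and the doctors ranked above $\phi$ are \textbf{acceptable} to it.

The set $\cD$ is partitioned into $\cD_1,\dots,\cD_n$. A \textbf{cohort} contains one doctor from each part. The doctors who actually come to the market form a random cohort $D=\{d_1,\dots,d_n\}$, where the $d_i\in\cD_i$ are \emph{independent}. Their distributions are arbitrary and need not be related to each other. Members of $\cD_i$ may differ both in their lists and in how hospitals rank them, so both sides' preferences can be random. An empty list represents a doctor who does not participate. An object is \textbf{fixed} if it does not depend on the realization of $D$. It may depend on the distributions.

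A \textbf{matching} for $S\subseteq\cD$ assigns each doctor in $S$ to a hospital or to $\phi$, within physical capacities. It \textbf{respects} $Q$ if it places at most $Q_r$ doctors in each region $r$. We write $\mu\preceq\mu'$ if every doctor weakly prefers $\mu'$ to $\mu$.

A vector of \textbf{capacities} is an integer vector $c$ with $0\le c\le q$. A pair $(d,h)$ \textbf{blocks} a matching at $c$ if $d$ prefers $h$ to her assignment, $d$ is acceptable to $h$, and $h$ either has fewer than $c_h$ doctors or ranks $d$ above one of them. A matching is \textbf{stable at $c$} if it matches only mutually acceptable pairs, gives each $h$ at most $c_h$ doctors, and has no blocking pair at $c$.

\subsection{The DA algorithm and overbooking}

\begin{algorithm}
In the \textbf{DA algorithm} with capacities $c$, a doctor who is not currently held applies to the best hospital on her list that has not rejected her. That hospital holds its best $c_h$ acceptable applicants, or all of them if there are fewer, and rejects the others. This is repeated until nobody can apply.
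\end{algorithm}

Denote the outcome for $S\subseteq\cD$ by $\DA(S,c)$. Let $x_h(S,c)$ be the number of doctors it places at $h$. Put $x_G=\sum_{h\in G}x_h$ for $G\subseteq H$, and $x_r=x_{H_r}$. For fixed $c$, the algorithm is strategy-proof for doctors. We use two further classical facts (\citealp{gs}; \citealp{gso}; \citealp{crawford}; see \citealp{rs}).
\begin{itemize}
\item[(A)] $\DA(S,c)$ is stable at $c$. Every matching $\mu$ that is stable at $c$ satisfies $\mu\preceq\DA(S,c)$ and places $x_h(S,c)$ doctors at each $h$.
\item[(B)] If $S\subseteq S'$ and $c\ge c'$, every doctor in $S$ weakly prefers $\DA(S,c)$ to $\DA(S',c')$.
\end{itemize}

Capacities $c$ are an \textbf{allocation} of $Q$ if $\sum_{h\in H_r}c_h\le Q_r$ for every $r$. Otherwise they \textbf{overbook} $Q$.

\begin{example}[Every fixed allocation can fail]\label{ex:alloc}
There is one region, with cap $n/4$ and hospitals $h_1,\dots,h_n$ of physical capacity one. Doctor $d_i$ lists only $h_i$ with probability $1/2$ and has an empty list otherwise.\footnote{In all examples and lower bounds, every doctor is acceptable to every hospital.} For large $n$, there are almost always enough applicants to fill the cap. Yet under any fixed allocation the DA algorithm places at most $n/8$ doctors on average.
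\end{example}

\subsection{The FDA algorithm}

Each region $r$ has a \textbf{seat order}, a sequence of length $N_r$ in which each $h\in H_r$ appears $q_h$ times. Each entry is a seat of the hospital it names. The seat orders are given and stay the same when we vary the caps.

\begin{algorithm}
In the \textbf{FDA algorithm} with caps $Q$, doctors apply one at a time as in the DA algorithm, and unacceptable applicants are rejected at once. After any other application to a hospital in region $r$, the candidates of each hospital in $r$ are the doctors it holds, together with the new applicant if she applied to it. The region scans its seat order from the beginning. Each seat goes to the best candidate of its hospital who is not yet seated, and is skipped if there is none. The scan stops when $Q_r$ doctors are seated or the order ends. Seated candidates are held and the others are rejected.
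\end{algorithm}

Denote the outcome by $\FDA(S,Q)$. The algorithm of \citet{kk15} is the case in which the order begins with the hospitals' target capacities and then lets the hospitals take turns.\footnote{They require the targets to sum to at most the cap. The description by seat orders also makes sense for lower caps.}

A \textbf{level} is an integer vector $\lambda$ with $0\le\lambda_r\le N_r$. It opens the first $\lambda_r$ seats of each region: for $h\in H_r$, let $c_h(\lambda_r)$ be the number of times $h$ appears among them. We write $c(\lambda)$ for these capacities, and abbreviate $\DA(S,c(\lambda))$ and $x_r(S,c(\lambda))$ to $\DA(S,\lambda)$ and $x_r(S,\lambda)$.

\begin{lemma}\label{L:level}
For every $S$ and $Q$, there is a greatest level $\Lambda=\Lambda(S,Q)$ among those $\lambda$ for which $\DA(S,\lambda)$ respects $Q$. Moreover, $\FDA(S,Q)=\DA(S,\Lambda)$, and $x_r(S,\Lambda)=Q_r$ whenever $\Lambda_r<N_r$.
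\end{lemma}

Removing the unfilled seats from $c(\Lambda)$ gives the capacities in the theorem of \citet{aoi}. We keep those seats, because different ones will be unfilled in a different cohort.

\begin{example}[Overbooking imitates the FDA algorithm]
In Example \ref{ex:alloc}, let the seat order be $h_1,\dots,h_n$. The FDA algorithm accepts the first $n/4$ applicants. Which hospitals they occupy is unpredictable, but $\Lambda$ is typically $n/2+O(\sqrt n)$. At the fixed level $n/2-s$, the DA algorithm breaks the cap with probability at most $e^{-s^2/n}$. It differs from the FDA algorithm for at most $s/2+O(\sqrt n)$ doctors on average.
\end{example}

The level need not be concentrated, however.

\begin{example}[A critical cap]\label{ex:critical}
Let $n=4j+1$. There is one region, with cap $2j$, two hospitals $a$ and $b$ of physical capacity $n$, and seat order $a,b,a,b,\dots$. Each doctor has the list $a,b$ with probability $1/2$ and an empty list otherwise. Let $X$ be the number of participants. With probability $1/2$ we have $X\le2j$, and the FDA algorithm places all $X$ of them at $a$. Otherwise $\Lambda=2j$, and it places only $j$ at $a$.

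With fixed capacities, the DA algorithm places $\min\{X,c_a\}$ doctors at $a$, which is within $|X-2j|$ of a constant. Hence, for \emph{every} fixed $c$, the two algorithms differ for at least $n/8-O(\sqrt n)$ doctors on average.
\end{example}

A result that covers all distributions must therefore allow the caps to move a little. The next subsection determines how little.

\subsection{Fixed capacities and the ex ante equivalence}

Throughout, $\eta\in(0,1/2]$ is the tolerated probability of failure, and
\[
L=\log\frac{2k}{\eta},\qquad \Gamma=6\sqrt{nkL}.
\]
Our main result brackets the DA algorithm between two FDA algorithms.

\begin{theorem}\label{T:main}
Let $n\ge kL$, and let $Q$ be any caps. There are fixed capacities $c$ and fixed caps $Q^-\le Q^+$, with $Q^+=Q$ and $\|Q^+-Q^-\|\le\Gamma$, such that with probability at least $1-\eta$ the matching $\DA(D,c)$ respects $Q^+$ and
\begin{equation}\label{eq:sandwich}
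\FDA(D,Q^-)\ \preceq\ \DA(D,c)\ \preceq\ \FDA(D,Q^+).
\end{equation}
The same holds with the requirement $Q^-=Q$ in place of $Q^+=Q$.
\end{theorem}

In the first version, the government keeps its caps, and committing to capacities costs no doctor more than a cut of $\Gamma$ seats would. In the second, $\Gamma$ additional seats are enough for the plain DA algorithm to serve every doctor at least as well as the FDA algorithm.

Next we compare the assignments themselves. We say that doctors have \textbf{outside options at rate $\beta>0$} if two conditions hold. First, only the lists are random: each hospital ranks $d_1,\dots,d_n,\phi$ in the same order in every cohort. Second, for each $i$ and each nonempty list $\sigma$,
\[
\Pr[\text{the list of $d_i$ is }\sigma]\ \ge\ \beta\,\Pr[\text{the list of $d_i$ begins with }\sigma].
\]

\begin{theorem}\label{T:equiv}
Let $n\ge kL$, and let $Q$ be any caps.
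\begin{itemize}
\item[(a)] Suppose that doctors have outside options at rate $\beta$. There are fixed capacities $c$ such that $\DA(D,c)$ respects $Q$ with probability at least $1-\eta$ and differs from $\FDA(D,Q)$ for at most $\Gamma/\beta+\eta n$ doctors in expectation.
\item[(b)] Suppose only that the expected total length of the lists is at most $wn$. For every integer $J\ge1$, there are fixed caps $Q'\le Q$ with $\|Q-Q'\|\le J\Gamma$ and fixed capacities $c$ such that $\DA(D,c)$ respects $Q'$ with probability at least $1-\eta$ and differs from $\FDA(D,Q')$ for at most $(w/J+\eta)n$ doctors in expectation.
\end{itemize}
\end{theorem}

Take $\eta=1/n$ and $J=\lceil\sqrt{n/\Gamma}\,\rceil$. If $k\log n=o(n)$ and $\beta$ or $w$ is constant, all the errors in the corresponding part are $o(n)$. In this sense the two algorithms are equivalent ex ante. By Example \ref{ex:critical}, one cannot drop the assumption in (a) or require $Q'=Q$ in (b).

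So far the government has needed to know the distributions. The following procedure uses only the preferences submitted in one earlier year.

\begin{theorem}\label{T:data}
Let $L'=\log(8N/\eta)$, suppose that $n\ge kL'$, and put $\delta=\sqrt{kL'/n}$ and $t=\lfloor3L'/\delta\rfloor$. Take a past cohort, independent of $D$ and with the same distribution. Delete each of its members independently with probability $\delta$, and call the remaining set $S$. Given any caps $Q$, let
\[
\hat\lambda=\Lambda\bigl(S,\,Q+(t,\dots,t)\bigr).
\]
With probability at least $1-\eta$ over the two cohorts and the deletions,
\[
\FDA(D,Q)\preceq\DA(D,\hat\lambda)
\quad\text{and}\quad
\sum_{r\in R}\max\{x_r(D,\hat\lambda)-Q_r,\,0\}\le5\sqrt{nkL'}.
\]
\end{theorem}

As the proof of Lemma \ref{L:level} shows, $\hat\lambda$ is computed by one run of the FDA algorithm. Our last result in this section shows that Theorem \ref{T:main} is tight and identifies the cost of forbidding overbooking.

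\begin{theorem}\label{T:sharp}
\begin{itemize}
\item[(a)] If $k$ is replaced by the number $m$ of hospitals in $L$, in $\Gamma$ and in the condition $n\ge kL$, then both versions of Theorem \ref{T:main} hold with $c$ an allocation of $Q^+$.
\end{itemize}
Now let $K$ be a positive integer, and let $\nu\ge400\log(2K/\eta)$ be an even integer.
\begin{itemize}
\item[(b)] There is a market with $k=K$ regions, $n=2K\nu$ and caps $Q$ in which any fixed $c$ and $Q^-\le Q\le Q^+$ that satisfy \eqref{eq:sandwich} with probability at least $1-\eta$ have
\[
\|Q^+-Q^-\|\ge\tfrac1{30}\sqrt{nk\log(2k/\eta)}.
\]
\item[(c)] There is a market with one region, $m=2K$ hospitals, $n=K\nu$ and cap $Q=n$ in which any fixed $c$ that satisfies $\FDA(D,Q)\preceq\DA(D,c)$ with probability at least $1-\eta$ has
\[
\sum_{h\in H}c_h\ge Q+\tfrac1{30}\sqrt{nm\log(m/\eta)}.
\]
\end{itemize}
\end{theorem}

With $\eta$ constant and the smallest admissible $\nu$ in (c), an allocation matches the FDA algorithm only if the cap is raised by a constant fraction. With overbooking, $O(\sqrt n)$ seats suffice.

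The proof of Theorem \ref{T:main} does not try to predict the FDA level. We fix a level and study the regional totals of the DA algorithm there. If every total is within its cap, the DA outcome is weakly worse than the FDA outcome. If every region with closed seats is strictly above its cap, it is weakly better. It remains to confine all totals to fixed intervals of small combined length, and to choose the level so that these intervals lie next to $Q$.

\subsection{Proofs}

We first collect deterministic facts, then prove the concentration inequality, and then derive the theorems.

\medskip\noindent\textbf{Comparative statics.}
Let $A_h(S,c)$ be the set of doctors in $S$ who are acceptable to $h$ and weakly prefer $h$ to their assignment in $\DA(S,c)$. By stability, $h$ receives the best members of this set, and
\begin{equation}\label{eq:min}
x_h(S,c)=\min\{c_h,|A_h(S,c)|\}.
\end{equation}
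By (B), $A_h(S,c)$ grows with $S$ and shrinks as $c$ grows.

\begin{lemma}\label{L:cs}
The following hold for all $S,T\subseteq\cD$, $G\subseteq H$ and capacities $c,c'$.
\begin{itemize}
\item[(i)] If $S\subseteq T$, the numbers $x_h(T,c)-x_h(S,c)$ are nonnegative and sum to at most $|T\setminus S|$. For arbitrary $S$ and $T$, $x_G(T,c)\le x_G(S,c)+|T\setminus S|$.
\item[(ii)] Raising $c_h$ by one raises $x_h$ by at most one and does not raise $x_g$ for any $g\ne h$.
\item[(iii)] If $c'\ge c$ on $G$ and $c'\le c$ outside $G$, then $x_G(S,c')\ge x_G(S,c)$.
\item[(iv)] If $x_h(S,c)\le c'_h\le c_h$ for all $h$, then $\DA(S,c')=\DA(S,c)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Nonnegativity follows from \eqref{eq:min}. By (B), a doctor unmatched in $\DA(S,c)$ is unmatched in $\DA(T,c)$, which bounds the sum. For arbitrary sets, compare each with $S\cap T$.

(ii) The sets $A_g(S,c)$ shrink, so this follows from \eqref{eq:min}.

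(iii) Let $c''$ equal $c'$ on $G$ and $c$ outside $G$, so that $c''\ge c$ and $c''\ge c'$. Passing from $c$ to $c''$ does not lower $x_H$, by (B), and does not raise any $x_h$ outside $G$, by \eqref{eq:min}. Hence it does not lower $x_G$. Passing from $c''$ to $c'$ keeps the capacities on $G$ and enlarges the sets $A_h$, so it does not lower $x_G$ either.

(iv) $\DA(S,c)$ is stable at $c'$, so $\DA(S,c)\preceq\DA(S,c')$ by (A). The reverse comparison is (B).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:level}]
At any point between steps of the FDA algorithm, let $A_h$ be the set of acceptable doctors who have applied to $h$ so far. Let $\ell_r\le N_r$ be the largest integer with
\[
\sum_{h\in H_r}\min\{|A_h|,c_h(\ell_r)\}\le Q_r.
\]
One more seat raises the sum by at most one, so the sum equals $Q_r$ if $\ell_r<N_r$.

\textbf{Step 1.} \emph{Each $h\in H_r$ holds the best $\min\{|A_h|,c_h(\ell_r)\}$ members of $A_h$.}
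This is what a scan would produce if all members of $A_h$ were candidates. It is true initially. Suppose it is true before an acceptable application to region $r$, and let $\ell$ be the value of $\ell_r$ at that time. After the application, the candidates of $h$ belong to the new $A_h$ and include its best $\min\{|A_h|,c_h(\ell)\}$ members. Over the first $\ell$ seats, the scan therefore runs as if all of $A_h$ were candidates. It goes no further, since either $\ell=N_r$ or these seats already accommodate $Q_r$ doctors.

\textbf{Step 2.} \emph{If $\DA(S,\lambda)$ respects $Q$, then at every point $A_h\subseteq A_h(S,c(\lambda))$ for all $h$, $\ell_r\ge\lambda_r$ for all $r$, and no doctor has been rejected by her hospital in $\DA(S,\lambda)$.}
The inclusions hold initially. Whenever they hold, \eqref{eq:min} gives
\[
\sum_{h\in H_r}\min\{|A_h|,c_h(\lambda_r)\}\le x_r(S,\lambda)\le Q_r,
\]
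so $\ell_r\ge\lambda_r$. By Step 1, an acceptable doctor rejected by $h$ is then ranked below at least $c_h(\lambda_r)$ members of $A_h(S,c(\lambda))$, so $\DA(S,\lambda)$ does not assign her to $h$. Hence the next applicant weakly prefers the hospital she applies to over her assignment in $\DA(S,\lambda)$, and the inclusions persist. In particular, $\DA(S,\lambda)\preceq\FDA(S,Q)$.

\textbf{Step 3.}
Let $\Lambda$ be the final value of $(\ell_r)_{r\in R}$. By Step 1, $\FDA(S,Q)$ is stable at $c(\Lambda)$. By (A), $\FDA(S,Q)\preceq\DA(S,\Lambda)$, and the two matchings have the same regional totals. Thus $\DA(S,\Lambda)$ respects $Q$, with equality where $\Lambda_r<N_r$. Step 2 shows that $\Lambda$ is the greatest such level and that $\DA(S,\Lambda)\preceq\FDA(S,Q)$.
\end{proof}

Lemma \ref{L:level} and (B) imply that lowering the caps weakly lowers $\Lambda$ and makes every doctor weakly worse off. They also give the first half of the following comparison.

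\begin{lemma}\label{L:compare}
Fix $S$, a level $\lambda$, and caps $Q^-$ and $Q^+$.
\begin{itemize}
\item[(i)] If $x_r(S,\lambda)\le Q^+_r$ for every $r$, then $\DA(S,\lambda)\preceq\FDA(S,Q^+)$.
\item[(ii)] If $x_r(S,\lambda)>Q^-_r$ for every $r$ with $\lambda_r<N_r$ and $Q^-_r>0$, then $\FDA(S,Q^-)\preceq\DA(S,\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), $\lambda\le\Lambda(S,Q^+)$, and (B) applies.

For (ii), obtain $\lambda'$ from $\Lambda(S,Q^-)$ by setting to zero the coordinates with $Q^-_r=0$. By Lemma \ref{L:cs}(iv), $\DA(S,\lambda')=\FDA(S,Q^-)$. Let $B=\{r:\lambda'_r>\lambda_r\}$. Each $r\in B$ has $\lambda_r<N_r$ and $Q^-_r>0$, so
\[
x_r(S,\lambda)>Q^-_r\ge x_r(S,\lambda').
\]
If $B$ were nonempty, summing over $B$ would contradict Lemma \ref{L:cs}(iii) with $G=\bigcup_{r\in B}H_r$. Hence $\lambda'\le\lambda$, and (B) applies.
\end{proof}

\noindent\textbf{A smaller and a larger cohort.}
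Fix $\delta\in(0,1]$. Let $\{d'_1,\dots,d'_n\}$ be an independent copy of $D$, and independently mark each index with probability $\delta$. Define
\[
D^-=\{d_i: i\text{ is unmarked}\},\qquad D^+=D\cup\{d'_i: i\text{ is marked}\}.
\]
If $i$ is unmarked and a cohort $T$ does not contain $d_i$, then the member of $T$ in $\cD_i$ is not in $D^+$. Therefore
\begin{equation}\label{eq:dual}
|D^-\setminus T|\le|T\setminus D^+|\qquad\text{for every cohort }T.
\end{equation}
The next lemma says that $D^+$ nearly contains a cohort from any event that is not too unlikely. It is a variant of the inequalities of \citet{tal}.

\begin{lemma}\label{L:sprinkle}
Let $\cA$ be a set of cohorts with $\Pr[D\in\cA]>0$, and let $\rho=\min_{T\in\cA}|T\setminus D^+|$. Then
\[
\E\,(1+\delta)^{\rho}\le\frac1{\Pr[D\in\cA]}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=0$ is trivial. For $d\in\cD_n$, let
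\[
p(d)=\Pr\bigl[\{d_1,\dots,d_{n-1},d\}\in\cA\bigr],\qquad p^*=\max_dp(d),\qquad f(d)=\max\Bigl\{p(d),\frac{p^*}{1+\delta}\Bigr\}.
\]
Condition on $W=D^+\cap\cD_n$. Restrict the minimum that defines $\rho$ to cohorts containing a given $d$ with $p(d)>0$, and apply the induction hypothesis to the first $n-1$ indices. This bounds $\E[(1+\delta)^\rho\mid W]$ by $1/p(d)$ if $d\in W$, and by $(1+\delta)/p(d)$ in any case. Hence
\[
\E[(1+\delta)^\rho\mid W]\le\min_{d\in W}\frac1{f(d)}.
\]
Put $u=f(d_n)$ and $v=f(d'_n)$. These are independent and identically distributed, with values in $[p^*/(1+\delta),p^*]$. So $|u-v|\le\delta p^*/(1+\delta)\le\delta\,\E u$, and
\begin{align*}
\E\,(1+\delta)^\rho
&\le(1-\delta)\,\E\frac1u+\delta\,\E\min\Bigl\{\frac1u,\frac1v\Bigr\}
=\E\frac1u-\frac\delta2\,\E\frac{|u-v|}{uv}\\
&\le\E\frac1u-\frac1{2\,\E u}\,\E\frac{(u-v)^2}{uv}
=\frac1{\E u}.
\end{align*}
The last equality uses $\E[(u-v)^2/(uv)]=2\,\E u\,\E[1/u]-2$. Finally, $\E u\ge\E\,p(d_n)=\Pr[D\in\cA]$.
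\end{proof}

\noindent\textbf{Concentration of regional totals.}
For $\epsilon\in(0,1/2]$ and $G\subseteq H$, define the integer quantiles
\[
\ux_G(c)=\max\{j:\Pr[x_G(D,c)\ge j]\ge\epsilon\},\qquad
\lx_G(c)=\min\{j:\Pr[x_G(D,c)\le j]\ge\epsilon\}.
\]
Then $0\le\lx_G(c)\le\ux_G(c)$, and $x_G(D,c)$ lies between them with probability at least $1-2\epsilon$. Since Lemma \ref{L:cs}(ii) holds for every cohort, the quantiles have the following \textbf{one-seat property}: raising $c_h$ by one raises each of them by at most one if $h\in G$, and raises neither if $h\notin G$.

\begin{lemma}\label{L:conc}
Let $G_1,\dots,G_K\subseteq H$, with each hospital in at most $\Delta$ of these sets. Let $M=\log(1/\epsilon)$, and suppose that $\Delta n\ge KM$. For all fixed capacities $c$,
\[
\sum_{j=1}^K\bigl(\ux_{G_j}(c)-\lx_{G_j}(c)\bigr)\le5\sqrt{\Delta nKM}.
\]
\end{lemma}

\begin{proof}
Take $\delta=\sqrt{KM/(\Delta n)}$ and $\tau=M(1/\delta+1/2)$. If $\Pr[D\in\cA]\ge\epsilon$, then Lemma \ref{L:sprinkle}, Jensen's inequality and $\log(1+\delta)\ge2\delta/(2+\delta)$ give $\E\rho\le\tau$.

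Apply this to $\cA=\{T:x_G(T,c)\ge\ux_G(c)\}$. Lemma \ref{L:cs}(i), applied to $D^+$ and a cohort attaining $\rho$, gives $\ux_G(c)\le x_G(D^+,c)+\rho$. For $\cA=\{T:x_G(T,c)\le\lx_G(c)\}$, the same lemma and \eqref{eq:dual} give $x_G(D^-,c)\le\lx_G(c)+\rho$. Taking expectations,
\[
\ux_G(c)-\lx_G(c)\le\E\bigl[x_G(D^+,c)-x_G(D^-,c)\bigr]+2\tau.
\]
The same pair $D^-\subseteq D^+$ serves every $G$. By Lemma \ref{L:cs}(i), the differences in brackets, summed over $G_1,\dots,G_K$, are at most $\Delta|D^+\setminus D^-|$, whose mean is at most $2\Delta\delta n$. The sum in the lemma is therefore at most
\[
2\Delta\delta n+2K\tau=4\sqrt{\Delta nKM}+KM\le5\sqrt{\Delta nKM}.\qedhere
\]
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem \ref{T:main}]
Take $\epsilon=\eta/(2k)$, and write $\ux_r(\lambda)$ and $\lx_r(\lambda)$ for the quantiles of $x_r(D,\lambda)$. For each fixed $\lambda$, the event
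\begin{equation}\label{eq:good}
\lx_r(\lambda)\le x_r(D,\lambda)\le\ux_r(\lambda)\quad\text{for all }r
\end{equation}
has probability at least $1-\eta$. Since $L>1$, we have $k\le\sqrt{nkL}$, so Lemma \ref{L:conc} with $\Delta=1$ gives
\begin{equation}\label{eq:width}
\sum_{r\in R}\bigl(\ux_r(\lambda)-\lx_r(\lambda)+1\bigr)\le\Gamma.
\end{equation}

\textbf{The case $Q^+=Q$.}
Choose a maximal level $\lambda$ subject to $\ux_r(\lambda)\le Q_r$ for all $r$. The zero level satisfies these constraints. By maximality and the one-seat property, $\ux_r(\lambda)=Q_r$ whenever $\lambda_r<N_r$. Put $Q^-_r=\max\{\lx_r(\lambda)-1,0\}$ for these regions, and $Q^-_r=Q_r$ for the others.

\textbf{The case $Q^-=Q$.}
Choose a maximal level $\lambda$ subject to $\lx_r(\lambda)\le Q_r+1$ for all $r$. As before, $\lx_r(\lambda)=Q_r+1$ whenever $\lambda_r<N_r$. Put $Q^+_r=\max\{Q_r,\ux_r(\lambda)\}$ for every $r$.

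In both cases $0\le Q^+_r-Q^-_r\le\ux_r(\lambda)-\lx_r(\lambda)+1$, so $\|Q^+-Q^-\|\le\Gamma$ by \eqref{eq:width}. Also $\ux_r(\lambda)\le Q^+_r$ for every $r$, and $\lx_r(\lambda)>Q^-_r$ whenever $\lambda_r<N_r$ and $Q^-_r>0$. On the event \eqref{eq:good}, both parts of Lemma \ref{L:compare} therefore apply. Take $c=c(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:equiv}]
(a) Take $c$ and $Q^-$ from Theorem \ref{T:main} with $Q^+=Q$. Call a doctor \emph{displaced} if $\FDA(D,Q)$ and $\FDA(D,Q^-)$ assign her differently, and \emph{lost} if she is matched in the first and not in the second. When \eqref{eq:sandwich} holds, $\DA(D,c)$ differs from $\FDA(D,Q)$ only for displaced doctors. So it suffices to bound their expected number by $\Gamma/\beta$.

First, at most $\Gamma$ doctors are lost. Write $\Lambda^-=\Lambda(D,Q^-)$ and $\Lambda=\Lambda(D,Q)$, so that $\Lambda^-\le\Lambda$. If $\Lambda^-_r<N_r$, then $x_r(D,\Lambda^-)=Q^-_r$. If $\Lambda^-_r=N_r$, then $x_r(D,\Lambda^-)\ge x_r(D,\Lambda)$ by Lemma \ref{L:cs}(iii). Either way, lowering the caps reduces the total of region $r$ by at most $Q_r-Q^-_r$. No unmatched doctor becomes matched, and the claim follows.

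Now fix all doctors other than $d_i$. Let $\Sigma$ be the set of nonempty lists with which $d_i$ would obtain the last hospital on the list under $Q$ and be unmatched under $Q^-$. If $d_i$ is displaced, she obtains some $h$ under $Q$ and is rejected by $h$ under $Q^-$. The algorithm reads her list beyond $h$ only after $h$ has rejected her, so the part of her list ending at $h$ belongs to $\Sigma$. Hence
\[
\Pr[d_i\text{ is displaced}]\le\sum_{\sigma\in\Sigma}\Pr[\text{her list begins with }\sigma]
\le\frac{\Pr[\text{her list is in }\Sigma]}{\beta}\le\frac{\Pr[d_i\text{ is lost}]}{\beta}.
\]
Average over the other doctors and sum over $i$.

(b) Let $Q^0=Q$. Given $Q^j$, apply Theorem \ref{T:main} with $Q^+=Q^j$, and call the resulting capacities and lower caps $c^j$ and $Q^{j+1}$. Along $Q^0\ge\dots\ge Q^J$, a doctor's FDA assignment only gets worse, so it changes at most as many times as her list has entries. Thus, for some $j<J$, the matchings $\FDA(D,Q^j)$ and $\FDA(D,Q^{j+1})$ differ for at most $wn/J$ doctors in expectation. Take $Q'=Q^j$ and $c=c^j$, and use \eqref{eq:sandwich} as in (a).
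\end{proof}

\begin{proof}[Proof of Theorem \ref{T:data}]
The set $S$ is independent of $D$ and is distributed as $D^-$. Let $\epsilon=e^{-L'}=\eta/(8N)$.

\textbf{Step 1.} \emph{The doctors' welfare.}
Fix $r$, and let $z_r$ be the largest integer with $\Pr[\Lambda_r(D,Q)\ge z_r]\ge\epsilon$. Then $\Pr[\Lambda_r(D,Q)>z_r]<\epsilon$. Let $\cA=\{T:\Lambda_r(T,Q)\ge z_r\}$. Lemma \ref{L:sprinkle}, \eqref{eq:dual} and Markov's inequality give
\[
\Pr\Bigl[\min_{T\in\cA}|S\setminus T|\ge t+1\Bigr]\le\frac{(1+\delta)^{-(t+1)}}{\epsilon}\le\epsilon,
\]
because $\log(1+\delta)\ge2\delta/3$ and $t+1\ge3L'/\delta$.

Suppose that $T\in\cA$ and $|S\setminus T|\le t$. By Lemma \ref{L:cs}(i), $\DA(S,\Lambda(T,Q))$ respects $Q+(t,\dots,t)$. Lemma \ref{L:level} then gives $\hat\lambda\ge\Lambda(T,Q)$, so $\hat\lambda_r\ge z_r$. Taking a union over regions, $\hat\lambda\ge\Lambda(D,Q)$ except with probability at most $2k\epsilon\le\eta/4$. By (B), this inequality implies $\FDA(D,Q)\preceq\DA(D,\hat\lambda)$.

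\textbf{Step 2.} \emph{The excess over the caps.}
For a fixed level $\lambda$ and a fixed $B\subseteq R$, let
\[
Z_{\lambda,B}=\sum_{r\in B}\bigl(x_r(D,\lambda)-x_r(S,\lambda)\bigr).
\]
By Lemma \ref{L:cs}(i), $\E Z_{\lambda,B}\le\delta n$, and changing one of the $2n$ independent variables $d_i$ and $S\cap\cD_i$ changes $Z_{\lambda,B}$ by at most one. A function of $2n$ independent variables with this property exceeds its mean by more than $s$ with probability at most $e^{-s^2/n}$ \citep{mcd}. There are at most $2^k\prod_r(N_r+1)\le(4N)^k$ pairs $(\lambda,B)$. So, except with probability at most $(4N)^ke^{-kL'}\le\eta/2$, every pair satisfies $Z_{\lambda,B}\le\delta n+\sqrt{nkL'}$.

Apply this to $\hat\lambda$ and the set $B$ of regions with $x_r(D,\hat\lambda)>Q_r$. Since $x_r(S,\hat\lambda)\le Q_r+t$, the total excess is at most $kt+\delta n+\sqrt{nkL'}\le5\sqrt{nkL'}$.
\end{proof}

The lower bounds use an elementary fact about binomial variables.

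\begin{lemma}\label{L:binom}
Let $M=\log(2K/\eta)$, let $\nu\ge400M$ be even, and let $X_1,\dots,X_K$ be independent $\mathrm{Bin}(\nu,1/2)$ variables. Let $I_1,\dots,I_K$ be fixed intervals with integer endpoints and lengths $g_1,\dots,g_K$. If $\Pr[X_j\in I_j\text{ for all }j]\ge1-\eta$, then $\sum_jg_j\ge K\sqrt{\nu M}/20$.
\end{lemma}

\begin{proof}
By independence, $\sum_j\Pr[X_j\notin I_j]\le-\log(1-\eta)\le2\eta$. So at least $K/2$ indices satisfy $\Pr[X_j\notin I_j]\le4\eta/K=8e^{-M}$. It suffices to show that $g_j\ge\sqrt{\nu M}/10$ for each of them.

Let $s=\lfloor g_j/2\rfloor+1$ and $p_i=\Pr[X_j=\nu/2+i]$. The largest of these probabilities satisfies $1/\sqrt{2\nu}\le p_0\le1/\sqrt\nu$. Since $1/2\le\Pr[X_j\in I_j]\le2sp_0$, we have $s\ge\sqrt\nu/4$. For $1\le i\le\nu/8$, we have $p_i/p_{i-1}\ge1-4i/\nu\ge e^{-8i/\nu}$, and hence $p_i\ge p_0e^{-8i^2/\nu}$.

Suppose that $s\le\nu/16$. As $g_j<2s$, the interval misses one of the two tails $\{X_j\ge\nu/2+s\}$ and $\{X_j\le\nu/2-s\}$. Thus
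\[
8e^{-M}\ge s\,p_{2s}\ge\tfrac16e^{-32s^2/\nu}.
\]
Together with $s\ge\sqrt\nu/4$, this gives $32s^2/\nu\ge\max\{2,M-4\}\ge M/3$, so $s\ge\sqrt{\nu M}/10$. If $s>\nu/16$, the same bound follows from $\nu\ge400M$. Finally, $g_j\ge2s-2\ge\sqrt{\nu M}/10$, because $\sqrt{\nu M}\ge20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
(a) Take $\epsilon=\eta/(2m)$, and let $\ux_h(\lambda)$ and $\lx_h(\lambda)$ be the quantiles for single hospitals. Repeat the proof of Theorem \ref{T:main} with $\ux_r$ and $\lx_r$ replaced by $\sum_{h\in H_r}\ux_h$ and $\sum_{h\in H_r}\lx_h$. These sums have the one-seat property. Lemma \ref{L:conc}, applied to the $m$ singletons, gives \eqref{eq:width} with the new $\Gamma$. With probability at least $1-\eta$, every $x_h(D,c(\lambda))$ lies between its quantiles, which implies \eqref{eq:good}.

For the resulting $\lambda$, use the capacities $c_h=\ux_h(\lambda)$. They form an allocation of $Q^+$ and are at most $c(\lambda)$. On the event just described, $\DA(D,c)=\DA(D,\lambda)$ by Lemma \ref{L:cs}(iv).

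(b) Region $r$ has cap $Q_r=\nu$ and two hospitals $a_r$ and $b_r$ of physical capacity $\nu$. All seats of $a_r$ come first in the order. There are $\nu$ doctors who each list only $a_r$ with probability $1/2$ and have empty lists otherwise. Let $X_r$ be the number who participate. Another $\nu$ doctors always list only $b_r$.

Under any caps $Q'$, the FDA algorithm places $\min\{\nu,\max\{Q'_r-X_r,0\}\}$ doctors at $b_r$. The DA algorithm places $c_{b_r}$ there. Since $Q^-_r\le\nu\le Q^+_r$, condition \eqref{eq:sandwich} implies
\[
Q^-_r-X_r\le c_{b_r}\le Q^+_r-X_r.
\]
This confines $X_r$ to a fixed interval of length $Q^+_r-Q^-_r$. Apply Lemma \ref{L:binom}, noting that $K\sqrt\nu=\sqrt{nk/2}$ and $20\sqrt2<30$.

(c) The hospitals form $K$ pairs $(a_j,b_j)$, each hospital with physical capacity $\nu$. Each pair has $\nu$ doctors, who list only $a_j$ or only $b_j$ with equal probability. Let $X_j$ of them list $a_j$. With cap $n$, the FDA algorithm matches everybody. The DA algorithm does so only if $\nu-c_{b_j}\le X_j\le c_{a_j}$ for every $j$. These intervals have total length $\sum_hc_h-n$. Apply Lemma \ref{L:binom}, noting that $K\sqrt\nu=\sqrt{nm/2}$.
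\end{proof}

\section{Discussion}

The mechanism criticized by \citet{kk15} has two features: its capacities are set in advance, and they add up to no more than the caps. With independent doctors and large regions, our results attribute the inefficiency to the second feature. The first costs a vanishing share of seats whenever $k\log n=o(n)$, even if the hospitals are small. The FDA algorithm then has a use as a planning tool, run on last year's applications to set this year's capacities.

Fixed capacities also remain available where the FDA algorithm is not. \citet{kk18} extend it to hierarchies of regions. When regions overlap arbitrarily, as caps on locations and on specialties do, no mechanism need be both strategy-proof and weakly stable (\citealp{cho22,cho24}).\footnote{The constraint in Theorem 4.2 of \citet{cho24} can be written as four overlapping regions with cap one.} Here, following \citet{kk17}, a matching is \textbf{weakly stable} for $Q$ if it respects $Q$, matches only mutually acceptable pairs, and has the following property. Whenever $(d,h)$ blocks it at the physical capacities, $h$ ranks all its doctors above $d$ and belongs to a region whose cap is filled. The DA algorithm with fixed capacities is exactly strategy-proof, and Lemma \ref{L:conc} shows that it can come close to weak stability.

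\begin{theorem}\label{T:overlap}
Let the $k$ regions be arbitrary subsets of $H$, with each hospital in at most $\Delta$ of them, and let $\Delta n\ge kL$. For any caps $Q$, there are fixed capacities $c$ such that, with probability at least $1-\eta$, the matching $\DA(D,c)$ is weakly stable for some caps $Q'\le Q$, which may depend on $D$, with $\|Q-Q'\|\le5\sqrt{\Delta nkL}$.
\end{theorem}

\begin{proof}
Take $\epsilon=\eta/(2k)$, and choose maximal capacities $c$ subject to $\ux_{H_r}(c)\le Q_r$ for all $r$. Call $r$ tight if equality holds. By the one-seat property, every $h$ with $c_h<q_h$ belongs to a tight region. With probability at least $1-\eta$, every regional total lies between its quantiles. In that case put $Q'_r=x_r(D,c)$ for tight regions and $Q'_r=Q_r$ for the others. Then $Q'\le Q$, the matching respects $Q'$, and Lemma \ref{L:conc} bounds $\|Q-Q'\|$.

Let $(d,h)$ block at the physical capacities. By stability at $c$, hospital $h$ has exactly $c_h$ doctors and ranks them all above $d$. So $c_h<q_h$, and $h$ belongs to a tight region, whose cap $Q'_r$ is filled.
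\end{proof}

The results have three limitations. First, overbooked capacities meet the caps with high probability rather than with certainty. Second, independence excludes unforeseen shocks common to many doctors, and the FDA algorithm can be valuable against such shocks. Third, the constants are for the worst case. With 47 regions and about ten thousand doctors, $\Gamma$ is comparable to the size of the market, so an application at that scale should estimate the quantiles in the proof of Theorem \ref{T:main} directly.

Theorem \ref{T:data} bounds the total excess over the caps but does not eliminate it. We do not know whether a bounded number of past cohorts suffices to respect every cap with high probability at the cost given in Theorem \ref{T:main}.

\end{document}
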